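# ONE INEQUALITY FOR THE SEMANTIC REVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cooling tokens and cooling strings give different laws, but one can control the other. The main theorem of *Meaning Before Words* exhibits a binary model whose samples are almost always correct, while token-level cooling, sequence-level cooling, and exact maximization all fail. Its proof treats the three failures by three calculations. We derive them from one comparison. The wrong string has the largest local normalizer at every step, so sequence-level cooling gives it at least as much mass as token-level cooling does. Bernoulli's inequality then settles all three. The proof covers the full theorem, sums no series, and never computes the probability of a correct string. We also shorten the proofs of that paper's other two theorems and weaken a hypothesis of one.

## 1 INTRODUCTION

A model can put almost all its mass on correct strings and still favor a wrong string once its temperature is lowered. Anonymous (2027), cited below as MBW, make this precise in their Theorem 1, the strongest separation in their paper. At every fixed temperature below one, semantic error can move from nearly zero to nearly one.

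The token-level claim is easy, because it concerns a product along one path. The sequence-level claims compare that path with all $2^T-1$ others. MBW classify those strings by their first zero and compute their masses. A geometric series then handles sequence-level cooling, and a separate likelihood ratio identifies the mode.

We ask a different question: *does the easy failure already imply the other two?* It does. Token-level cooling defines a probability law, and the fact that this law sums to one replaces the enumeration. Table 1 lists what is removed.

Table 1: The two proofs of the reversal. Equation numbers in the middle column refer to MBW.

| Step | MBW, Appendix C | This paper |
|---|---|---|
| Correct strings | Classify by first zero, count, and compute masses (39) | Not needed |
| Token-level cooling | Product formula (41) and a union bound | The same product and Bernoulli's inequality |
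| Sequence-level cooling | Derive a geometric series (42), then bound its ratio below one | Follows from the token-level case |
| Exact maximization | A likelihood ratio for each class (40) | Follows from the sequence-level case |
| Tokens after the first zero | Fair | Any probabilities in $[\eta,1-\eta]$ |

Our main contribution is the proof in Appendix A.1. It needs only the definitions in Section 2. Sections 3.3 and 4 treat MBW's other two theorems and can be read independently. No proof below assumes a result of MBW.

## 2 A BINARY MODEL AND THREE WAYS TO COOL IT

**Fix the model.** The following construction is MBW's. Let $0<\eta<1/2$ and $p=1-\eta$. A law $\mathbb P$ on $\{0,1\}^T$ is generated from left to right. After a prefix with no zero, the next token is $1$ with probability $p$ and $0$ with probability $\eta$. After any other prefix it is fair. Every conditional probability is positive, so $\mathbb P$ has full support. The string $1^T$ means $\mathsf{bad}$, and every other string means $\mathsf{good}$.

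**Choose where to normalize.** Fix an inverse temperature $\beta>1$. The *local normalizer* at a prefix $u$ is

$$N(u)=\mathbb P(0\mid u)^\beta+\mathbb P(1\mid u)^\beta .$$

Token-level cooling normalizes at each step, and sequence-level cooling normalizes once:

$$\mathbb Q^{\rm loc}_\beta(y)=\prod_{t=1}^T\frac{\mathbb P(y_t\mid y_{<t})^\beta}{N(y_{<t})},
\qquad
\mathbb Q^{\rm seq}_\beta(y)=\frac{\mathbb P(y)^\beta}{\sum_{y'}\mathbb P(y')^\beta}. \tag{1}$$

Both are probability laws, the first because it is a product of normalized next-token laws. Semantic cooling acts on the two meanings:

$$\mathbb Q^{\rm sem}_\beta(\mathsf{bad})=\frac{\mathbb P(\mathsf{bad})^\beta}{\mathbb P(\mathsf{bad})^\beta+\mathbb P(\mathsf{good})^\beta}. \tag{2}$$

Greedy decoding takes the likelier token at each step. Sequence MAP takes a string of largest $\mathbb P$-probability.

## 3 WHEN LOCAL FAILURE IMPLIES GLOBAL FAILURE

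### 3.1 THE REVERSAL FROM A SINGLE COMPARISON

**Theorem 1** (Semantic reversal; MBW, Theorem 1). *Let $\beta>1$ and $1/\beta<a<1$. In the model of Section 2, take $\eta=T^{-a}$, with $T$ large enough that $\eta<1/2$. Then, as $T\to\infty$,*

$$\mathbb P(\mathsf{bad})\to0,\qquad \mathbb Q^{\rm sem}_\beta(\mathsf{bad})\to0,\qquad \mathbb Q^{\rm loc}_\beta(\mathsf{bad})\to1,\qquad \mathbb Q^{\rm seq}_\beta(\mathsf{bad})\to1 .$$

*Moreover, greedy decoding and sequence MAP return $1^T$ once $T$ is large enough.*

**Why one comparison suffices.** By (1), the ratio $\mathbb Q^{\rm seq}_\beta(y)/\mathbb Q^{\rm loc}_\beta(y)$ is proportional to the product of the normalizers along $y$. A more confident prediction has a larger normalizer, and the model is most confident before its first zero. The ratio is therefore largest at $1^T$. The largest value of a ratio of two probability laws is at least one, so

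$$\mathbb Q^{\rm seq}_\beta(\mathsf{bad})\ \ge\ \mathbb Q^{\rm loc}_\beta(\mathsf{bad}). \tag{3}$$

The right side tends to one because $T\eta^\beta\to0$.

**Why the mode needs no calculation.** Sequence-level cooling preserves the ranking of strings. A string that receives more than half of the cooled mass was thus already the unique mode. Appendix A.1 gives the complete proof.

### 3.2 THE TAIL NEED NOT BE FAIR

The comparison uses one fact about the tokens after the first zero: none is predicted with confidence above $p$.

**Corollary 1** (Arbitrary tails of bounded confidence). *At each prefix containing a zero, replace the fair law by any law whose two probabilities lie in $[\eta,1-\eta]$. The choice may depend on $T$ and on the whole prefix. Then (3) and all conclusions of Theorem 1 still hold. If every prefix gives $0$ probability $\eta$, then (3) is an equality.*

**Some restriction is necessary.** Suppose that after a zero the model emits $1$ with probability $1-T^{-2}$. The correct string $01^{T-1}$ then has mass at least $T^{-a}/2$. The wrong string has mass at most $\exp(-T^{1-a})$, so for large $T$ it is no longer the mode.

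### 3.3 THE PATH ENVELOPE WITHOUT DERIVATIVES

MBW's Theorem 2 bounds how far token-level cooling can amplify one path. It assumes that every token on the path has conditional probability at least $1/2$. Only the geometric mean of these probabilities needs that bound.

**Theorem 2** (Path envelope). *Let $\mathbb P$ be any law on $\{0,1\}^T$ with $d=\mathbb P(1^T)\ge2^{-T}$, and write $p_t=\mathbb P(1\mid1^{t-1})$. For every $\beta>1$,*

$$\mathbb Q^{\rm loc}_\beta(1^T)\le\left[1+\left(d^{-1/T}-1\right)^\beta\right]^{-T}, \tag{4}$$

*with equality if and only if every $p_t$ equals $d^{1/T}$. For $d$ in this range, some full-support law attains equality if and only if $d<1$.*

MBW compute the second derivative of $x\mapsto\ln(1+(e^x-1)^\beta)$, check its sign on $(0,\ln2]$, and apply Jensen's inequality. Appendix B instead applies Hölder's inequality at each step and takes a geometric mean.

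**The condition on $d$ cannot simply be dropped.** Take $T=\beta=2$ and $(p_1,p_2)=(1/2,1/50)$. The left side of (4) is $1/4804$, while the right side is $1/6724$.

## 4 WHAT ONE ENTROPY COUNT SAYS ABOUT MEMORY

MBW's third theorem concerns independent fair bits: form bits $U=(U_1,\dots,U_m)$ and a semantic bit $Z$. A public seed $R$ is independent of them. A possibly randomized encoder maps $(U,Z,R)$ to a state $M$, which takes at most $2^C$ values for each seed value.

A query is drawn independently of $(U,Z,R,M)$. It requests each $U_i$ with probability $1/(m+\lambda)$ and $Z$ with probability $\lambda/(m+\lambda)$, where $0<\lambda<1$. The decoder sees only $M$, $R$, and the query. Its least expected log loss, in bits, is the conditional entropy of the requested bit:

$$\mathcal L(M)=\frac{\sum_iH(U_i\mid M,R)+\lambda H(Z\mid M,R)}{m+\lambda}.$$

**Theorem 3** (Price of the semantic bit; MBW, Theorem 3). *For an integer $1\le C\le m$, the minimum loss is $\mathcal L_*=(m+\lambda-C)/(m+\lambda)$, and every encoder satisfies*

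$$\mathcal L(M)\ \ge\ \frac{m+\lambda-C}{m+\lambda}+\frac{1-\lambda}{m+\lambda}\,I(Z;M\mid R). \tag{5}$$

*With a suitable public coin, equality occurs at each value of $I(Z;M\mid R)$ in $[0,1]$. A minimizer has $I(Z;M\mid R)=0$, and its best guess of $Z$ errs with probability $1/2$. The least excess loss that permits exact recovery of $Z$ is $(1-\lambda)/(m+\lambda)$.*

**Count all the bits together.** MBW first combine the form bits and then add the semantic bit, using a mutual-information inequality at each stage. Appendix C applies subadditivity once, to all $m+1$ bits. This saving is modest, since the underlying idea is the same.

## 5 RELATION TO PRIOR WORK AND SCOPE

**The models and theorems come from MBW.** Theirs is the only earlier proof of Theorem 1 that we know. Our steps for ordinary sampling, semantic cooling, token-level cooling, and greedy decoding are essentially theirs. What we add is the reduction of both sequence-level claims to the token-level claim, together with Corollary 1 and the Hölder proof of Theorem 2 under a weaker hypothesis.

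**The normalizer identity is known.** Kempton & Burrell (2025) study the distortion caused by local normalization. MBW record the identity as their equation (37), but do not use it to prove the reversal. Azizi et al. (2026) use the product of normalizers as an importance weight and note that confidently predicted paths receive larger weights. Karan & Du (2025) and Tomihari & Sato (2026) describe the same gap through future continuations.

**Bounding a global normalizer step by step is also known.** Gareev et al. (2024) do so from below for truncation decoders. Our upper bound is the elementary worst-case chain rule for Rényi entropy; Dupuis et al. (2020) prove far more general rules of this kind. The point here is that MBW's wrong string meets the worst case at every step.

**The remaining tools are classical.** The inequalities in Appendix B can be found in Hardy et al. (1952). The entropy count in Appendix C is the standard style of lower bound for random access codes (Nayak, 1999; Ambainis et al., 2002). The code attaining it is MBW's.

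**The comparison does not give every rate.** It yields $1-\mathbb Q^{\rm seq}_\beta(\mathsf{bad})=O(T^{1-a\beta})$. By the equality case of Corollary 1, this order is the best possible over the tails allowed there. For fair tails, MBW's series gives the finer order $T^{-a\beta}$ in their Appendix C.5. That refinement is not part of their theorem, and we do not reprove it.

## 6 CONCLUSION

The semantic reversal rests on one path. Token-level cooling concentrates on that path, and no other path has larger normalizers. Sequence-level cooling therefore concentrates there at least as strongly, which also identifies the mode. The masses of the individual correct strings never need to be computed.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been checked in a proof assistant.

## A PROOF OF THE REVERSAL

### A.1 PROOF OF THEOREM 1

*Proof.* Put $s=p^\beta+\eta^\beta$. A prefix with no zero has $N(u)=s$. Any other prefix has $N(u)=2\,(1/2)^\beta\le s$, by convexity of $x^\beta$. Hence (1) gives $\mathbb P(y)^\beta\le s^T\,\mathbb Q^{\rm loc}_\beta(y)$ for every $y$. Summing over $y$ gives $\sum_y\mathbb P(y)^\beta\le s^T$. Therefore

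$$\mathbb Q^{\rm seq}_\beta(1^T)\ \ge\ \frac{p^{\beta T}}{s^T}\ =\ \mathbb Q^{\rm loc}_\beta(1^T)\ =\ \Big(1-\frac{\eta^\beta}{s}\Big)^{T}\ \ge\ 1-\frac{T\eta^\beta}{s}, \tag{6}$$

where the last step is Bernoulli's inequality. Since $s\to1$ and $T\eta^\beta=T^{1-a\beta}\to0$, both cooled masses tend to one.

In particular, $\mathbb Q^{\rm seq}_\beta(1^T)>1/2$ for large $T$. Then $1^T$ is the unique mode of $\mathbb Q^{\rm seq}_\beta$, and hence of $\mathbb P$, which ranks strings in the same order. Greedy decoding returns $1^T$ because $p>\eta$.

Finally, $\mathbb P(\mathsf{bad})=(1-\eta)^T\le\exp(-T^{1-a})\to0$, so the fraction in (2) tends to $0/(0+1)=0$. □

**The mode at every length.** Inequality (6) holds for all $T\ge1$, $0<\eta<1/2$, and $\beta>1$. With $T$ and $\eta$ fixed, $\eta^\beta/s\le(\eta/p)^\beta\to0$ as $\beta\to\infty$. The mode of $\mathbb P$ does not depend on $\beta$, so $1^T$ is the unique mode at every length. This also recovers the finite-length conclusion of MBW's Appendix C.2.

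### A.2 PROOF OF COROLLARY 1

*Proof.* Appendix A.1 uses the laws at prefixes containing a zero only through $N(u)\le s$. The convex function $q\mapsto q^\beta+(1-q)^\beta$ equals $s$ at both ends of $[\eta,1-\eta]$, so it is at most $s$ throughout. The same proof therefore applies.

If every prefix gives $0$ probability $\eta$, then $N(u)=s$ for all $u$. Both laws in (1) are then proportional to $\mathbb P(y)^\beta$, so they coincide. □

## B PROOF OF THE PATH ENVELOPE

Write $G(x_t)=(x_1\cdots x_T)^{1/T}$ for the geometric mean over $t$. For $x_t\ge0$ and $z_t>0$, we have the classical inequality

$$G(x_t+z_t)\ge G(x_t)+G(z_t). \tag{7}$$

Indeed, $G\big(x_t/(x_t+z_t)\big)+G\big(z_t/(x_t+z_t)\big)$ is at most the sum of the two arithmetic means, which is one.

*Proof of Theorem 2.* If $d=1$, every $p_t$ is one, both sides of (4) equal one, and full support is impossible. Assume $2^{-T}\le d<1$, and put

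$$v_t=\frac1{p_t}-1\ge0,\qquad v=d^{-1/T}-1\in(0,1],\qquad \theta=v^{\beta-1}\in(0,1].$$

By (1), the cooled path mass is $Q=\prod_t(1+v_t^\beta)^{-1}$. Apply Hölder's inequality to $(1,v_t)$ and $(1,\theta)$, with exponents $\beta$ and $\beta/(\beta-1)$:

$$(1+v_t^\beta)^{1/\beta}\,(1+v^\beta)^{1-1/\beta}\ \ge\ 1+\theta v_t\ =\ (1-\theta)+\frac{\theta}{p_t}. \tag{8}$$

Take geometric means over $t$. Since $1-\theta\ge0$, inequality (7) applies to the right side and gives

$$Q^{-1/(\beta T)}\,(1+v^\beta)^{1-1/\beta}\ \ge\ (1-\theta)+\theta d^{-1/T}\ =\ 1+v^\beta .$$

This rearranges to $Q\le(1+v^\beta)^{-T}$, which is (4).

Equality in (4) forces equality in (8) for each $t$. By the equality case of Hölder's inequality, $(1,v_t^\beta)$ is then proportional to $(1,v^\beta)$. Thus $v_t=v$ and $p_t=d^{1/T}$. Conversely, these values give $Q=(1+v^\beta)^{-T}$. Independent tokens that equal $1$ with probability $d^{1/T}$ realize them with full support. □

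## C PROOF OF THE MEMORY TRADEOFF

We use the entropy chain rule, subadditivity, and the fact that a variable with at most $2^C$ values has entropy at most $C$ (Cover & Thomas, 2006, Chapter 2).

*Proof of Theorem 3.* Write $I=I(Z;M\mid R)=1-H(Z\mid M,R)$. Then

$$\begin{aligned}
m+1=H(U,Z\mid R)&\le H(M\mid R)+H(U,Z\mid M,R)\\
&\le C+\sum_iH(U_i\mid M,R)+H(Z\mid M,R)\\
&=C+(m+\lambda)\mathcal L(M)+(1-\lambda)(1-I).
\end{aligned}$$

Rearranging gives (5).

For equality, let $R$ be a coin with $\Pr(R=1)=\rho\in[0,1]$. Store $U_1,\dots,U_{C-1}$. In the last bit, store $Z$ if $R=1$ and $U_C$ otherwise. Then $\sum_iH(U_i\mid M,R)=m-C+\rho$ and $H(Z\mid M,R)=1-\rho$. Hence $I=\rho$ and (5) is an equality.

The case $\rho=0$ gives the value of $\mathcal L_*$. Exact recovery of $Z$ means $I=1$, so the case $\rho=1$ gives its least cost. Since $\lambda<1$, inequality (5) forces $I=0$ at every minimizer. Then $Z$ is a fair bit independent of $(M,R)$, and every guess errs with probability $1/2$. □
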